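\documentclass[11pt]{amsart}

\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools,mathrsfs,enumitem,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\soc}{{\mathsf{soc}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\bfs}{\mathbf{s}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

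\title[A short proof of the max-min formula]{A short proof of the max-min formula for convex spin glasses with conventional order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
H.-B.~Chen established a max-min formula for the free energy of a vector spin glass with an added deterministic mean-field interaction. The spins are bounded, the covariance function is convex on positive semi-definite matrices, and the interaction depends on the empirical mean of a bounded observable. We give a short proof of this formula for every continuous interaction. Like the earlier proofs, it starts from Gaussian concentration and the Parisi formula for the model without the interaction. Those proofs then show that the limit free energy is differentiable in an external field and invoke either viscosity solutions or large deviation theorems. We replace both steps by one application of H\"older's inequality.
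\end{abstract}

\maketitle

\section{Introduction}

A mean-field spin glass can order in two ways. Glassy order is measured by the overlap of two replicas. \textit{Conventional} order is already visible in one replica, through an empirical mean $m_N$ such as the magnetization or the self-overlap. When a term $NG(m_N)$ is added to the Hamiltonian, Baldwin and Swingle~\cite{BS} predicted that, in our sign convention, the free energy is found by minimizing over the overlap parameter and then maximizing over the value of $m_N$. Chen~\cite{Chen} proved this for convex vector spin glasses.

If $G$ is affine, the new term can be absorbed into the law of a single spin and the Parisi formula applies. The problem is to pass from affine to general $G$, and we know of two proofs that do so. Both first show that the limit free energy is continuously differentiable in the slope of the affine function. In~\cite{Chen}, one then derives an approximate Hamilton--Jacobi equation, identifies its limit by a convex selection principle, and applies the Hopf formula. The shorter proof by Chen and Issa~\cite{CI} passes to almost sure limits and applies the G\"artner--Ellis theorem and Varadhan's lemma.

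Here we make this passage directly. A maximum of finitely many affine functions is easy to handle, since $e^{\max}$ is at most a sum of exponentials. This gives the upper bound. For the lower bound, one faces a \textit{minimum} of finitely many affine functions lying below $G$. We turn it into a maximum by a reflection. For an affine function $\ell$ and $r>0$, put
\begin{align*}
    g=\ell+r(\ell-G).
\end{align*}
Then $g$ lies below a maximum of affine functions, so its free energy can be bounded from above. Since $\ell$ is a convex combination of $G$ and $g$, H\"older's inequality converts this into a lower bound for $G$. When the slope of $\ell$ nearly minimizes the variational problem over a cube, the loss is $O(r)$.

The argument requires no convexity or differentiability of the limit free energy, no concentration of $m_N$, and no theorem from large deviations, convex analysis, or PDE. It is given in full in Sections~\ref{s.prelim}--\ref{s.main}.

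\subsection{Setting}

We keep the notation and the labels of~\cite{Chen}. For vectors or matrices, $a\cdot b$ is the entrywise inner product and $|a|=\sqrt{a\cdot a}$. Fix $D,d\in\N$. Let $\bS^D$ be the space of symmetric $D\times D$ matrices and $\bS^D_+$ the cone of positive semi-definite ones. We assume that
\begin{enumerate}[label={\rm (H0)}]
    \item\label{H0} $P_1$ is a nonzero finite measure on the closed unit ball of $\R^D$.
\end{enumerate}
A configuration is a matrix $\sigma\in\R^{D\times N}$ with columns $\sigma_1,\dots,\sigma_N$, and the reference measure is $P_N=P_1^{\otimes N}$. For every $N$, the Hamiltonian $(H_N(\sigma))_{\sigma\in\R^{D\times N}}$ is a centered Gaussian process with
\begin{align}\label{e.cov}
    \E H_N(\sigma)H_N(\sigma')=N\xi\left(\frac{\sigma\sigma'^\intercal}{N}\right),
\end{align}
where $\xi:\R^{D\times D}\to\R$ has the following properties:
\begin{enumerate}[label={\rm (H\arabic*)}]
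    \item\label{H1} $\xi$ has a locally Lipschitz gradient;
    \item\label{H2} $\xi$ vanishes at $0$, is nonnegative on $\bS^D_+$, and is invariant under transposition;
    \item\label{H3} $\xi(a)\geq\xi(b)$ and $\nabla\xi(a)-\nabla\xi(b)\in\bS^D_+$ whenever $a$, $b$, $a-b\in\bS^D_+$;
    \item\label{H4} the restriction of $\xi$ to $\bS^D_+$ is convex.
\end{enumerate}
The deterministic interaction is specified by two functions:
\begin{enumerate}[label={\rm (H5)}]
    \item\label{H5} a bounded measurable $h:\R^D\to\R^d$ and a continuous $G:\R^d\to\R$.
\end{enumerate}
With $m_N=\frac1N\sum_{i=1}^Nh(\sigma_i)$, the free energies with and without the self-overlap correction are
\begin{align*}
    F_N^{\soc,G}&=\frac1N\E\log\int\exp\left(H_N(\sigma)-\frac N2\xi\left(\frac{\sigma\sigma^\intercal}{N}\right)+NG(m_N)\right)\dd P_N(\sigma),
    \\
    F_N^{G}&=\frac1N\E\log\int\exp\big(H_N(\sigma)+NG(m_N)\big)\dd P_N(\sigma).
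\end{align*}
Finally, let $\cK$ be the closed convex hull of $h(\operatorname{supp}P_1)$. It is compact, and $m_N\in\cK$ for $P_N$-almost every $\sigma$.

\subsection{Main results}

The set of paths $\Pi$ and the functional $\sP^h(\pi,x)$ are recalled in Section~\ref{s.functional}.

\begin{theorem}\label{t.main}
If \ref{H0}--\ref{H5} hold, then
\begin{align}\label{e.main}
    \lim_{N\to\infty}F_N^{\soc,G}=\sup_{m\in\R^d}\inf_{\pi\in\Pi}\inf_{x\in\R^d}\left\{\sP^h(\pi,x)-m\cdot x+G(m)\right\}.
\end{align}
The value is unchanged if the supremum is restricted to $m\in\cK$.
\end{theorem}

For locally Lipschitz $G$, formula~\eqref{e.main} is \cite[Theorem~1.1]{Chen}. Continuous $G$ is also covered by \cite[Theorem~1.2]{CI}, so our contribution is the proof. As in~\cite{Chen}, the correction can be removed by using the observable $\bfs(\tau)=\tau\tau^\intercal$, which takes values in the Euclidean space $\bS^D$.

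\begin{corollary}\label{c.main}
If \ref{H0}--\ref{H5} hold, then
\begin{align*}
    \lim_{N\to\infty}F_N^G=\sup_{(z,m)\in\bS^D\times\R^d}\inf_{\pi\in\Pi}\inf_{x\in\bS^D\times\R^d}\left\{\sP^{(\bfs,h)}(\pi,x)-(z,m)\cdot x+\tfrac12\xi(z)+G(m)\right\}.
\end{align*}
If in addition $h=\bfs$, then
\begin{align*}
    \lim_{N\to\infty}F_N^G=\sup_{z}\inf_{\pi\in\Pi}\inf_{x\in\bS^D}\left\{\sP^{\bfs}(\pi,x)-z\cdot x+\tfrac12\xi(z)+G(z)\right\},
\end{align*}
where $z$ may range over either $\bS^D$ or $\cK$.
\end{corollary}

These are Corollaries~1.2 and~1.3 of~\cite{Chen}, together with Theorem~3.1 of that paper, which is proved there by a separate argument with constrained free energies.

\begin{remark}
The proof quotes two results: the Parisi formula for $G=0$ (Theorem~\ref{t.parisi}) and the Gaussian concentration bound~\eqref{e.conc}. Both are also inputs to~\cite{Chen} and~\cite{CI}. We do not reprove them, and we use no lemma from those two papers without proof.
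\end{remark}

\subsection{Related works}

The Parisi formula is due to Guerra~\cite{Guerra} and Talagrand~\cite{Tal} for the Sherrington--Kirkpatrick model, and to Panchenko~\cite{PanVec} for vector spins. Chen and Mourrat~\cite{CM} obtained the version needed here, with the self-overlap correction and with convexity only on $\bS^D_+$. Quadratic interactions of Curie--Weiss or Mattis type were treated in~\cite{WKChen,CCM}, and a quenched G\"artner--Ellis argument for the self-overlap appears in~\cite{BK}. The closest work to ours is~\cite{CI}. It also allows $h$ to depend on independent site disorder and proves a quenched large deviation principle for $m_N$. We do not address these extensions.

Several ingredients below are borrowed. The treatment of affine $G$ by changing $P_1$ is from~\cite{Chen}. The upper bound is the usual compactness argument of large deviation theory (see \cite[Section~4.5]{DZ}), with concentration used as in \cite[Lemma~3]{PanVec}. Minima of affine functions are classical test functions in Bryc's approach (see \cite[Section~4.4]{DZ}). The use of a uniform second-order bound at a near-minimizer of the Parisi functional comes from the proofs of differentiability in~\cite{PanDiff} and \cite[Lemma~2.2]{Chen}. Bounding a convex function from below by extrapolating a chord is familiar from Griffiths' lemma. What we have not found elsewhere is the reflection argument of Proposition~\ref{p.lower}, which combines these ideas to give the lower bound at every $m$ in one step.

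\section{Proofs}

Conditions \ref{H0}--\ref{H5} are in force throughout, and we write $R=\sup|h|$.

\subsection{Parisi-type functional}\label{s.functional}

Let $\Pi$ be the set of left-continuous paths $\pi:[0,1]\to\bS^D_+$ with $\pi(s')-\pi(s)\in\bS^D_+$ for $s\leq s'$. By \ref{H1}--\ref{H3}, the map $\pi\mapsto\nabla\xi\circ\pi$ preserves $\Pi$. Let $\mathfrak R$ be the Ruelle probability cascade whose overlap is uniform on $[0,1]$ (see \cite[Chapter~2]{PanBook}). It is a random probability measure on the unit sphere of a Hilbert space, whose inner product is written $\alpha\wedge\alpha'$. Given $\mathfrak R$, let $w^\pi$ be the centered $\R^D$-valued Gaussian process on its support with $\E w^\pi(\alpha)w^\pi(\alpha')^\intercal=\pi(\alpha\wedge\alpha')$ (see \cite[Section~4]{CM}). For $\pi\in\Pi$ and $x\in\R^d$, set
\begin{align}\label{e.P}
\begin{split}
    \sP^h(\pi,x)={}&\E\log\iint e^{w^{\nabla\xi\circ\pi}(\alpha)\cdot\tau-\frac12\nabla\xi(\pi(1))\cdot\tau\tau^\intercal+x\cdot h(\tau)}\dd P_1(\tau)\dd\mathfrak R(\alpha)
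    \\
    &+\frac12\int_0^1\big(\pi(s)\cdot\nabla\xi(\pi(s))-\xi(\pi(s))\big)\dd s,
\end{split}
\end{align}
and $\sP^h(x)=\inf_{\pi\in\Pi}\sP^h(\pi,x)$.

\begin{theorem}[Parisi formula {\cite[Corollary~8.3]{CM}}]\label{t.parisi}
For all $P_1$ and $\xi$ satisfying \ref{H0}--\ref{H4}, we have $\lim_{N\to\infty}F_N^{\soc,0}=\inf_{\pi\in\Pi}\sP^h(\pi,0)$.
\end{theorem}

Neither side depends on $h$ or $G$. This is exactly the form used in \cite[(1.3)]{Chen}; Appendix~\ref{s.app} compares it with the conventions of~\cite{CM}.

\subsection{Preliminaries}\label{s.prelim}

For a continuous function $g:\R^d\to\R$, let
\begin{align*}
    \widetilde\cF_N(g)=\frac1N\log\int\exp\left(H_N(\sigma)-\frac N2\xi\left(\frac{\sigma\sigma^\intercal}{N}\right)+Ng(m_N)\right)\dd P_N(\sigma)
\end{align*}
and $\cF_N(g)=\E\widetilde\cF_N(g)$, so that $F_N^{\soc,G}=\cF_N(G)$. On the support of $P_N$, the variance of $H_N(\sigma)$ is at most $N\max_{|a|\leq1}\xi(a)$. Hence $\cF_N(g)$ is bounded in $N$ by Jensen's inequality, and Gaussian concentration (see \cite[Theorem~1.2]{PanBook}) gives
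\begin{align}\label{e.conc}
    \E\big|\widetilde\cF_N(g)-\cF_N(g)\big|\leq C_\xi N^{-1/2},
\end{align}
with a constant $C_\xi$ depending only on $\xi$.

For $c\in\R$ and $x\in\R^d$, the measure $e^{c+x\cdot h(\tau)}\dd P_1(\tau)$ satisfies~\ref{H0}. Theorem~\ref{t.parisi} for this measure reads
\begin{align}\label{e.affine}
    \lim_{N\to\infty}\cF_N(\ell)=c+\sP^h(x)\qquad\text{for }\ell(u)=c+x\cdot u.
\end{align}
In particular, $\sP^h(x)$ is finite.

\begin{lemma}\label{l.max}
If $g$ is continuous, $\ell_1,\dots,\ell_n$ are affine, and $g\leq\max_i\ell_i$ on $\cK$, then
\begin{align*}
    \limsup_{N\to\infty}\cF_N(g)\leq\max_{1\leq i\leq n}\lim_{N\to\infty}\cF_N(\ell_i).
\end{align*}
\end{lemma}

\begin{proof}
Since $e^{Ng}\leq\sum_ie^{N\ell_i}$ on $\cK$, we have
\begin{align*}
    \widetilde\cF_N(g)-\frac{\log n}{N}\leq\max_i\widetilde\cF_N(\ell_i)\leq\max_i\cF_N(\ell_i)+\sum_{i}\big|\widetilde\cF_N(\ell_i)-\cF_N(\ell_i)\big|.
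\end{align*}
Take expectations and use~\eqref{e.conc}.
\end{proof}

\begin{lemma}\label{l.second}
For every $\pi\in\Pi$, the function $\sP^h(\pi,\cdot)$ is $R$-Lipschitz and satisfies
\begin{align}\label{e.second}
    \sP^h(\pi,x+y)+\sP^h(\pi,x-y)-2\sP^h(\pi,x)\leq2R^2|y|^2,\qquad\forall x,y\in\R^d.
\end{align}
\end{lemma}

\begin{proof}
Let $\langle\cdot\rangle$ be the Gibbs average over $(\tau,\alpha)$ defined by the double integral in~\eqref{e.P}. Then
\begin{align*}
    \sP^h(\pi,x\pm y)-\sP^h(\pi,x)=\E\log\big\langle e^{\pm y\cdot h(\tau)}\big\rangle,
\end{align*}
which gives the Lipschitz bound. Adding the two identities and symmetrizing in two independent replicas $\tau,\tau'$, we see that the left side of~\eqref{e.second} equals
\begin{align*}
    \E\log\big\langle\cosh\big(y\cdot(h(\tau)-h(\tau'))\big)\big\rangle.
\end{align*}
This is at most $2R^2|y|^2$ because $\cosh t\leq e^{t^2/2}$.
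\end{proof}

\subsection{A reflection argument}

The right side of~\eqref{e.main} is $\sup_{\R^d}\sQ$, where
\begin{align*}
    \sQ(m)=G(m)+\inf_{x\in\R^d}\left\{\sP^h(x)-m\cdot x\right\}\in[-\infty,\infty).
\end{align*}

\begin{proposition}\label{p.lower}
For every $m\in\R^d$, we have $\liminf_{N\to\infty}\cF_N(G)\geq\sQ(m)$.
\end{proposition}

\begin{proof}
Fix $c<G(m)$. For $x\in\R^d$ and $\pi\in\Pi$, write
\begin{align*}
    \ell_x(u)=c+x\cdot(u-m),\qquad J(\pi,x)=c+\sP^h(\pi,x)-m\cdot x,
\end{align*}
so that $\cF_N(\ell_x)\to\inf_\pi J(\pi,x)$ by~\eqref{e.affine}. Since $G>c$ near $m$ and $G$ is bounded on $\cK$, there is $L>0$ such that, with $V=\{-L,L\}^d$,
\begin{align}\label{e.cone}
    G(u)\geq c-L\sum_{k=1}^d|u_k-m_k|=\min_{v\in V}\ell_v(u),\qquad\forall u\in\cK.
\end{align}
Let $a$ be the infimum of $J$ over $\Pi\times[-L,L]^d$. It is finite, because $\sP^h(0)$ is finite and each $\sP^h(\pi,\cdot)$ is $R$-Lipschitz. Given $r\in(0,1)$, choose $(\pi,x)\in\Pi\times[-L,L]^d$ with $J(\pi,x)\leq a+r^2$.

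For $v\in V$, put $y_v=r(x-v)$. The point $x-y_v=(1-r)x+rv$ lies in the cube, so $J(\pi,x-y_v)\geq a$. At the reflected point $x+y_v$, inequality~\eqref{e.second} therefore gives
\begin{align}\label{e.reflected}
    J(\pi,x+y_v)\leq2(a+r^2)-a+2R^2|y_v|^2\leq a+Cr^2,
\end{align}
where $C=2+8dR^2L^2$.

Now let $g=(1+r)\ell_x-rG$. Since $(1+r)\ell_x-r\ell_v=\ell_{x+y_v}$, it follows from~\eqref{e.cone} that $g\leq\max_{v\in V}\ell_{x+y_v}$ on $\cK$. By Lemma~\ref{l.max} and~\eqref{e.reflected},
\begin{align*}
    \limsup_{N\to\infty}\cF_N(g)\leq a+Cr^2.
\end{align*}
On the other hand, $\ell_x=\frac{r}{1+r}G+\frac{1}{1+r}g$, so H\"older's inequality yields
\begin{align*}
    (1+r)\cF_N(\ell_x)\leq r\cF_N(G)+\cF_N(g).
\end{align*}
As $\lim_N\cF_N(\ell_x)\geq a$, the last two displays imply
\begin{align*}
    \liminf_{N\to\infty}\cF_N(G)\geq\frac{(1+r)a-(a+Cr^2)}{r}=a-Cr.
\end{align*}
By definition, $a\geq\sQ(m)-G(m)+c$. Let $r\downarrow0$ and then $c\uparrow G(m)$.
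\end{proof}

\subsection{Proof of main results}\label{s.main}

\begin{proof}[Proof of Theorem~\ref{t.main}]
Take any real $b>\sup_\cK\sQ$. For each $m\in\cK$, the inequality $\sQ(m)<b$ says that
\begin{align*}
    G(m)<b-\sP^h(x)+x\cdot m
\end{align*}
for some $x\in\R^d$. For fixed $x$, this is an open condition on $m$. By compactness, there are $x_1,\dots,x_n$ such that
\begin{align*}
    G(u)\leq\max_{1\leq i\leq n}\left\{b-\sP^h(x_i)+x_i\cdot u\right\},\qquad\forall u\in\cK.
\end{align*}
By~\eqref{e.affine}, each of these affine functions has limit free energy $b$, so Lemma~\ref{l.max} gives $\limsup_N\cF_N(G)\leq b$. Together with Proposition~\ref{p.lower}, this shows that
\begin{align*}
    \sup_{\R^d}\sQ\leq\liminf_{N\to\infty}\cF_N(G)\leq\limsup_{N\to\infty}\cF_N(G)\leq\sup_{\cK}\sQ.
\end{align*}
All four quantities are therefore equal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.main}]
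The empirical mean of $\bfs$ is $\sigma\sigma^\intercal/N$, so the interaction $\frac12\xi$ cancels the correction. For the first formula, apply Theorem~\ref{t.main} to the observable $(\bfs,h)$ and the interaction $(z,m)\mapsto\frac12\xi(z)+G(m)$. For the second, apply it to $\bfs$ and $\frac12\xi+G$.
\end{proof}

\begin{remark}
Convergence for affine interactions does not by itself imply a max-min formula. If $m_N$ were uniform on $\{-1,1\}$, the interaction $u\mapsto xu$ would have limit free energy $|x|$. For $G(u)=-|u|$, the free energy would be $-1$, while the max-min expression would be $0$. The role of~\eqref{e.second} is to exclude such a corner.
\end{remark}

\appendix

\section{Conventions in the Parisi formula}\label{s.app}

This appendix concerns only the quoted Theorem~\ref{t.parisi}. A reader who accepts it as stated in \cite[(1.3)]{Chen} does not need what follows.

In the notation of~\cite{CM}, our $F_N^{\soc,0}$ is $-\overline F_N(\frac12,0)$. There, $P_1$ is a probability measure and $\xi$ is an absolutely convergent power series. The first condition is harmless, since multiplying $P_1$ by $\lambda>0$ adds $\log\lambda$ to both sides of the formula.

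The second condition follows from the existence of $H_N$ for all $N$. We use a theorem of FitzGerald, Micchelli and Pinkus~\cite{FMP}: if $f:\mathbb C^k\to\mathbb C$, applied entrywise, sends every $k$-tuple of Hermitian positive semi-definite matrices of any common size to a positive semi-definite matrix, then $f$ is an everywhere absolutely convergent power series in $(z,\overline z)$. Choose $v_1,\dots,v_k\in\mathbb C^D$ so that the matrices $v_jv_j^*$ span $\mathbb C^{D\times D}$. Then $T(z)=\operatorname{Re}\sum_jz_jv_jv_j^*$ maps $\mathbb C^k$ onto $\R^{D\times D}$. Given positive semi-definite $A_1,\dots,A_k$, write their entries as $A_j^{pq}=x_j^p(x_j^q)^*$ with row vectors $x_j^p$, and form the block matrices
\begin{align*}
    \zeta^p=(v_1x_1^p,\dots,v_kx_k^p),\qquad\sigma^p=(\operatorname{Re}\zeta^p,\operatorname{Im}\zeta^p).
\end{align*}
Then $T(A_1^{pq},\dots,A_k^{pq})=\sigma^p(\sigma^q)^\intercal$. By~\eqref{e.cov}, the matrix $(\xi(\sigma^p(\sigma^q)^\intercal))_{p,q}$ is positive semi-definite, so the theorem applies to $\xi\circ T$. Composing with a real-linear right inverse of $T$ gives the expansion of $\xi$.

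\end{document}
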